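# Exact Adaptive Rates for ARISE: Wavelet Spectrum Estimation with Unknown Memory and Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ARISE approach of Zhang and Zhou estimates a multivariate fractionally integrated process through a wavelet-thresholded spectrum. Their mean-square convergence theorem loses a logarithmic factor, needs cumulants of every order, and assumes a bounded spectrum, which excludes long memory. In this paper, we remove all three restrictions. We construct one wavelet-threshold estimator of the spectral density matrix that attains the exact minimax rate $T^{-2s/(2s+1)}$ over Besov balls of unknown smoothness $s\ge 1/p$. The memory parameters are unknown and may be non-stationary, and martingale-difference innovations with four moments suffice. No smaller number of moments works for all $s$. We also determine the exact adaptive rate for the long-run covariance matrix. The main tool is an inequality that splits a vector of quadratic forms into a sub-Gaussian part and a small remainder under four moments.

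## 1 Introduction

Financial series are often persistent and heavy-tailed at the same time. A spectral method for such data should tolerate a pole at the origin, need few moments, and find its own amount of smoothing.

Zhang and Zhou (2021) proposed the ARISE process for this setting. They threshold the wavelet coefficients of the periodogram, and insert the resulting estimator $\mathbf J_T$ into a local Whittle criterion for the memory parameter $\boldsymbol d$ and the long-run covariance $G$. Their first main theorem gives the mean-square rate $(\log T/T)^{2s/(2s+1)}$ over Besov balls $\mathcal B^s_{p,q}$ with $s,p,q\ge1$. The rate is stated for the estimator of $G$, but their proof derives it for $\mathbf J_T$. We read it as a bound on the integrated squared error of $\mathbf J_T$. Theorem 3(ii) below shows that it cannot hold for $G$ when $p<\infty$ and $s>1/p$.

That theorem has three limitations. Its rate exceeds the minimax rate by a power of $\log T$. Its cumulant condition requires all moments, and so rules out every Student distribution. Finally, its spectrum has finite total variation, and so has no pole.

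In this paper, we give a different wavelet-threshold procedure with the following properties.

- It estimates the spectral density matrix at the rate $T^{-2s/(2s+1)}$, **with no logarithmic loss**, without knowing the Besov ball or $\boldsymbol d$.
- It does so for linear processes with **four moments**, and also under the original cumulant condition. The memory parameters may lie in any prescribed bounded set.
- It estimates $G$ with squared risk of order $(\log T)^2(\log T/T)^{2\beta/(2\beta+1)}$, where $\beta=s-1/p>0$. No adaptive estimator can improve this order.

Section 2 discusses earlier work, and Section 3 defines the estimators. Section 4 states the upper and lower bounds, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

**About adaptive spectrum estimation.** Neumann (1996) analyzed wavelet thresholding for non-Gaussian series under bounds on all cumulants. His thresholds lose a logarithm when the smoothness is unknown. Fryzlewicz, Nason and von Sachs (2008) scaled the thresholds by local averages of the periodogram, an idea that both ARISE and our method use. For Gaussian series, Comte (2001) obtained adaptive minimax rates on Besov balls by model selection, with extensions to long memory. See also Soulier (2001) and Bigot et al. (2009) for the Gaussian case. We know of no earlier result giving exact adaptive rates on this Besov scale, including $p<2$, under finitely many moments, even for a scalar short-memory series. Our selection rule combines the complexity penalties of Birgé and Massart (2001) with blocking as in Cai (1999).

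**About the memory parameter.** Giraitis, Robinson and Samarov (2000) showed, following Lepski (1990), that adaptation costs a logarithm when estimating $d$. Our adaptive lower bound follows their scheme. Iouditsky, Moulines and Soulier (2001) developed optimal adaptation for scalar Gaussian series. Andrews and Sun (2004) treated linear processes up to a logarithmic factor. Achard and Gannaz (2016) used wavelets for non-stationary multivariate series, and Guggenberger and Sun (2006) cancelled bias by combining bandwidths. We use versions of both devices.

**About quadratic forms.** Inequalities of Hanson–Wright type assume light tails. Xiao and Wu (2012) proved deviation bounds for dependent data with more than four moments. Our Lemma 2 needs exactly four, and its remainder is small enough to be summed over all wavelet coefficients. Its proof uses the inequality of Freedman (1975) and Macaev's theorem on triangular truncation (Gohberg and Krein, 1970). Our treatment of the cumulant condition is the classical diagram argument that underlies Neumann (1996).

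## 3 Our Method

We write $L=\log T$ and $[l]=\{1,\dots,l\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix, or the size of a set. The operator norm is $\|\cdot\|$, and $\|\cdot\|_r$ is an $L_r$ or $\ell_r$ norm. We abbreviate $\mathbb E[Z\mathbf 1_A]$ to $\mathbb E[Z;A]$.

### 3.1 Parametric Integrated Process

Fix an integer $D\ge1$, and let $\mathfrak B$ be the backward shift. We observe $\mathbf X_1,\dots,\mathbf X_T\in\mathbb R^l$ satisfying

$$(1-\mathfrak B)^D X_{at}=(1-\mathfrak B)^{D-d_a}u_{at},\qquad a\in[l],\quad \boldsymbol d\in[-D,D]^l. \tag{1}$$

The source process $\boldsymbol u_t$ is centered and weakly stationary, with spectral density matrix $g$. Our convention is $\mathbb E\boldsymbol u_{t+h}\boldsymbol u_t^\top=\int_{-\pi}^{\pi}e^{-\mathrm ih\lambda}g(\lambda)\,d\lambda$. The case $D=1$ already contains the ARISE model, in which $|d_a|<1/2$.

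The spectral density of $\mathbf X$, generalized if some $d_a\ge1/2$, is

$$f(\lambda)=\Lambda(\lambda)g(\lambda)\Lambda(\lambda)^*,\qquad \Lambda(\lambda)=\operatorname{diag}\{(1-e^{\mathrm i\lambda})^{-d_a}\}.$$

When $g$ is continuous at zero, the long-run covariance is the real matrix $G=g(0)$. Since $f$ need not be square integrable, we use the loss

$$\mathcal L(\widehat f,f)=\int_0^\pi\big|\Lambda^{-1}(\widehat f-f)(\Lambda^*)^{-1}\big|^2\,d\lambda .$$

For $\boldsymbol d=0$, this is the ordinary integrated squared error.

### 3.2 Band-wise Spectrum Estimation

We threshold separately in each dyadic frequency band. Inside a band, the unknown pole contributes only a scale factor and a smooth multiplier.

Fix an integer $N\ge2$ and a smooth non-increasing function $\chi_0$ that equals $1$ on $[0,\pi]$ and $0$ on $[4,\infty)$. The function $\chi(x)=\chi_0(x)-\chi_0(2x)$ is supported in $[\pi/2,4]$, and

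$$f(\lambda)=\sum_{k\ge0}F_k(2^k\lambda)\quad\text{on }(0,\pi],\qquad F_k(x)=\chi(x)f(2^{-k}x).$$

On $[0,2\pi]$ we use periodized orthonormal Daubechies wavelets of class $C^N$ with at least $N$ vanishing moments. Put $T_k=2^{-k}T$. Let $k_T$ and $J_k$ be the largest integers with

$$T_{k_T}\ge e^{2\sqrt L},\qquad 2^{J_k}\le T_ke^{-\sqrt L}.$$

Let $n=2^{j_0}\in[L^4,2L^4)$ and $\operatorname{pen}(i)=n^{1/4}i^{3/4}$. Throughout, $T$ is sufficiently large and $\kappa$ is a threshold constant.

**Algorithm 1.** For $0\le k\le k_T$, perform Steps 1–4.

- **Step 1.** Compute $\mathbf Y_t=b_k(\mathfrak B)\mathbf X_t$ at the last $T'=T-2D2^k$ times, using the polynomial
$$b_k(z)=2^{-kD}(1-z^{2^k})^{2D}(1-z)^{-D}.$$
Let $I_k=(2\pi T')^{-1}WW^*$, where $W(\lambda)=\sum_t\mathbf Y_te^{\mathrm it\lambda}$. Put
$$H_k(x)=\frac{\chi(x)I_k(2^{-k}x)}{|b_k(e^{\mathrm i2^{-k}x})|^2},\qquad S_k=\int H_k(x)\,dx .$$

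- **Step 2.** For $a,b\in[l]$, compute the scaling coefficients of $H_{k,ab}$ at level $j_0$ and its wavelet coefficients at levels $j_0,\dots,J_k$. The scaling coefficients form one block. Split each wavelet level into blocks of length $n$.

- **Step 3.** In each block $y\in\mathbb C^n$, keep the coordinates in a set $A\subset[n]$ that minimizes
$$|y_{A^c}|^2+\kappa^2S_{k,aa}S_{k,bb}T_k^{-1}\operatorname{pen}(|A|),$$
and set the others to zero.

- **Step 4.** Invert the wavelet transform and project each value onto the centered disc of radius $\kappa(S_{k,aa}S_{k,bb})^{1/2}$. Set the result to zero outside $[\pi/2,4]$, and call it $\widehat F_{k,ab}$.

The output is $\widehat f(\lambda)=\sum_{k\le k_T}\widehat F_k(2^k\lambda)$. It uses no preliminary estimate of $\boldsymbol d$.

### 3.3 Estimation at the Origin

To estimate $\boldsymbol d$ and $G$, we extrapolate the band powers $S_k$ to frequency zero. Choose weights with $\sum_{i=0}^{N-1}w_iP(2^{-i})=P(0)$ for all polynomials $P$ of degree less than $N$. For a complex sequence $y$, put $\bar y_k=\sum_iw_iy_{k+i}$ and

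$$\mathcal T(y)=\bar y_0+\sum_{k=0}^{k_T-N-1}\operatorname{soft}\Big(\bar y_{k+1}-\bar y_k,\ \kappa\sqrt{L/T_k}\Big),\qquad \operatorname{soft}(z,\tau)=z\Big(1-\frac{\tau}{|z|}\Big)_+ .$$

Let $\Pi_A$ be the projection onto $[-A,A]$, and let $K$ be the bound in Assumption 1 below. Define

$$\widehat d_a=\Pi_D\,\mathcal T\Big(\Big(\tfrac12\log_2\frac{S_{k+1,aa}}{S_{k,aa}}\Big)_k\Big),\qquad
\widehat G_{ab}=\Pi_K\operatorname{Re}\frac{\mathcal T\big((2^{-k(\widehat d_a+\widehat d_b)}S_{k,ab})_k\big)}{c_{ab}(\widehat{\boldsymbol d})},$$

where $c_{ab}(\boldsymbol d)=e^{\mathrm i\pi(d_a-d_b)/2}\int\chi(x)x^{-d_a-d_b}dx$. If some $S_{k,aa}$ vanishes, set $\widehat d_a=0$.

## 4 Theoretical Analysis

### 4.1 Mean-square Convergence

Fix $K\ge3l^2$ and $\gamma\ge0$.

**Assumption 1.** $K^{-1}\le g_{aa}(\lambda)\le K$ for all $a$ and $\lambda$.

**Assumption 2.** At least one of the following holds.

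**(A)** $\boldsymbol u_t=\sum_{i\in\mathbb Z}A_i\boldsymbol\epsilon_{t-i}$ with $\sum_i|A_i|^2<\infty$, where $\boldsymbol\epsilon_t\in\mathbb R^l$ is adapted to a filtration $(\mathscr F_t)$ and
$$\mathbb E(\boldsymbol\epsilon_t\mid\mathscr F_{t-1})=0,\qquad \mathbb E(\boldsymbol\epsilon_t\boldsymbol\epsilon_t^\top\mid\mathscr F_{t-1})=\mathrm{Id},\qquad \mathbb E|\boldsymbol\epsilon_t|^4\le K.$$

**(B)** For every $r\ge2$ and all $a_1,\dots,a_r\in[l]$,
$$\sup_{t_1}\sum_{t_2,\dots,t_r}|\operatorname{cum}(u_{a_1t_1},\dots,u_{a_rt_r})|\le K^r(r!)^{1+\gamma}.$$

Assumption 1 is a uniform version of the positivity and boundedness required by Zhang and Zhou, and (B) is their cumulant condition. We impose both on the source process, so that $\mathbf X$ may have long memory. Condition (A) needs no independence, no mixing, and no rate of decay of $A_i$.

Let $\omega_N(h,t)_p$ be the $N$-th modulus of smoothness of a periodic function $h$ in $L_p$. For $0<s<N$, $1\le p,q\le\infty$ and $R>0$, let $\mathcal P^s_{p,q}(R)$ be the set of models (1) that satisfy Assumptions 1–2 and

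$$\max_{a,b}\big\|t^{-s}\omega_N(g_{ab},t)_p\big\|_{L_q((0,1),\,dt/t)}\le R .$$

We take $\kappa$ to be a sufficiently large constant depending only on $l,D,K,\gamma,N,\chi$ and the wavelet. Thus the estimators do not depend on $s,p,q,R$ or $\boldsymbol d$. Our main theorem is the following.

**Theorem 1.** *Let $0<s<N$, $1\le p,q\le\infty$, $s\ge1/p$ and $R>0$. Then*

$$\sup_{\mathcal P^s_{p,q}(R)}\mathbb E\,\mathcal L(\widehat f,f)=\mathcal O\big(T^{-2s/(2s+1)}\big).$$

The integer $N$ is arbitrary, so this range includes every $s,p,q\ge1$. Taking $\boldsymbol d=0$ and condition (B) gives the setting of Zhang and Zhou, with the logarithm removed.

The idea of the proof is as follows. Under (A), an empirical coefficient need not have any moment above the second, so the usual tail bounds fail. We show that the noise at level $j$ is a sub-Gaussian term plus a remainder whose second moment is at most $L^C2^{-j}/T$. The factor $2^{-j}$ offsets the number of coefficients, so all remainders together cost only $L^C/T$. Band $k$ then contributes $2^{-k}T_k^{-2s/(2s+1)}$ to the risk, and these contributions are summable. Appendix B gives the details.

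### 4.2 Long-run Covariance and Memory Parameter

For $\beta>0$, write $\varepsilon_T=(L/T)^{\beta/(2\beta+1)}$.

**Theorem 2.** *Let $1/p<s<N$ and $\beta=s-1/p$. Uniformly over $\mathcal P^s_{p,q}(R)$,*

$$\mathbb E|\widehat G-G|^2=\mathcal O(L^2\varepsilon_T^2),\qquad \mathbb E|\widehat{\boldsymbol d}-\boldsymbol d|^2=\mathcal O(\varepsilon_T^2).$$

The extra factor $L^2$ arises because $\widehat G$ rescales band $k$ by $2^{-k(\widehat d_a+\widehat d_b)}$, with $k$ of order $L$. The proof is in Appendix C.

### 4.3 Optimality

Let $P_0$ be Gaussian white noise with $g=\mathrm{Id}$ and $\boldsymbol d=0$. It belongs to every class $\mathcal P^s_{p,q}(R)$.

**Theorem 3.** *Fix $\mathcal P=\mathcal P^s_{p,q}(R)$. In (ii) and (iii), assume $\beta=s-1/p>0$. Each statement holds for some $c>0$ and all large $T$.*

1. *(i) Every estimator satisfies $\sup_{\mathcal P}\mathbb E\,\mathcal L(\check f,f)\ge cT^{-2s/(2s+1)}$.*
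2. *(ii) Every estimator satisfies $\sup_{\mathcal P}\mathbb E|\check G-G|^2\ge cT^{-2\beta/(2\beta+1)}$, even if $\mathcal P$ is restricted to Gaussian models with $\boldsymbol d=0$.*
3. *(iii) If $\check G$ has squared risk $\mathcal O(T^{-2\beta/(2\beta+1)-\delta})$ at $P_0$ for some $\delta>0$, then $\sup_{\mathcal P}\mathbb E|\check G-G|^2\ge cL^2\varepsilon_T^2$. The same premise for $\check{\boldsymbol d}$ gives $\sup_{\mathcal P}\mathbb E|\check{\boldsymbol d}-\boldsymbol d|^2\ge c\varepsilon_T^2$.*
4. *(iv) If the moment bound in (A) is replaced by $\mathbb E|\boldsymbol\epsilon_t|^r\le K$ with $2<r<4$, then the minimax risk under $\mathcal L$ is at least $cT^{4/r-2}$.*

An estimator that attains the rate of Theorem 2 up to logarithms for one larger value of $\beta$ satisfies the premise of (iii). In this sense both logarithmic factors in Theorem 2 are exact. By (iv), the rate of Theorem 1 is impossible when $r<4-2/(s+1)$. Four is therefore the least number of moments that works for all $s$. The proof is in Appendix D.

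## 5 Applications

**Heavy-tailed ARISE-ARMA models.** Let $\boldsymbol u_t$ be a stable, invertible vector ARMA process driven by independent Student variables with more than four degrees of freedom. The cumulant condition fails, but (A) holds. Theorems 1 and 2 apply for every $s<N$, including at a unit root $d_a=1$.

**Spectra with jumps.** A function of bounded variation belongs to $\mathcal B^1_{1,\infty}$. Under (A), Theorem 1 therefore gives the rate $T^{-2/3}$ when $g$ has bounded variation. If $g$ has a jump, the covariances are not absolutely summable, so the cumulant condition fails even for Gaussian data.

## 6 Conclusions, Discussions, and Prospects

We have shown that wavelet thresholding estimates the spectrum of a fractionally integrated process at the exact minimax rate, with unknown smoothness, unknown memory and four moments. The same band statistics give the exact adaptive rate for the long-run covariance.

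These results concern orders of risk, and we do not address limit distributions. The threshold constant depends on the a priori bounds $K$ and $D$. The block length and cutoffs were chosen to keep the proofs short, and would need calibration in finite samples. Sharp constants remain a natural next question.

---

# Appendix

## A Technical Lemmas

In this section, constants depend only on $l,D,K,\gamma,N,\chi$ and the wavelet.

We often use the following consequence of Markov's inequality. If $r\ge2$ and $\|U\|_r\le z$, then for any $U'$,

$$\mathbb E[|U|^2;|U|>ez]\le z^2e^{2-r},\qquad
\mathbb E[|U+U'|^2;|U+U'|>2ez]\le4z^2e^{2-r}+4\mathbb E|U'|^2. \tag{2}$$

The second bound follows from the first and $|U+U'|\le2\max(|U|,|U'|)$.

**Lemma 1.** *Let $(\xi_t)$ be a finite sequence of square-integrable vector martingale differences. Put $V=\sum_t\mathbb E(\xi_t\xi_t^\top\mid\mathscr F_{t-1})$, and let $v,y>0$. Then $\sum_t\xi_t=U+U'$, where*

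$$\|\langle\alpha,U\rangle\|_r\le C(v\sqrt r+yr)\qquad(|\alpha|=1,\ r\ge2),$$

$$\mathbb E|U'|^2\le2\,\mathbb E[\operatorname{tr}V;\|V\|>v^2]+2\sum_t\mathbb E[|\xi_t|^2;|\xi_t|>y].$$

*Proof.* The partial sums $V_t$ of $V$ are predictable and increasing. Put

$$\xi_t'=\xi_t\mathbf 1_{|\xi_t|\le y}-\mathbb E(\xi_t\mathbf 1_{|\xi_t|\le y}\mid\mathscr F_{t-1}),\qquad U=\sum_t\mathbf 1_{\|V_t\|\le v^2}\,\xi_t' .$$

The martingale $\langle\alpha,U\rangle$ has increments at most $2y$ and predictable variation at most $v^2$. Freedman's inequality bounds its two-sided tail at $z$ by $2\exp\{-z^2/(2v^2+4yz/3)\}$. This gives the moment bound.

The remainder is $\sum_t\mathbf 1_{\|V_t\|>v^2}\xi_t+\sum_t\mathbf 1_{\|V_t\|\le v^2}(\xi_t-\xi'_t)$. Orthogonality of the increments in each sum gives the second bound. $\square$

For a real symmetric matrix $M$ with $l\times l$ blocks $M_{tt'}$, define

$$Q(M)=\sum_{t,t'}\boldsymbol\epsilon_t^\top M_{tt'}\boldsymbol\epsilon_{t'}-\operatorname{tr}M,\qquad \nu(M)^2=\sum_t\sup_{t'}|M_{tt'}|^2 .$$

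**Lemma 2 (quadratic forms under four moments).** *Let $\boldsymbol\epsilon_t$ be as in (A), and let $m\ge2$. Let $(M^i)$ be at most $m$ finite symmetric block matrices such that*

$$\Big|\sum_i\alpha_iM^i\Big|\le\sigma\ \text{ for }|\alpha|=1,\qquad \|M^i\|\le\sigma m^{-3},\qquad \nu(M^i)\le\nu .$$

*Then $(Q(M^i))_i=U+U'$, where*

$$\|\langle\alpha,U\rangle\|_r\le C\sigma\sqrt r\quad(|\alpha|=1,\ 2\le r\le m),\qquad \mathbb E|U'|^2\le Cm^C(\nu^2+\sigma^2e^{-m}).$$

*Proof.* Put $\delta=\nu^2+\sigma^2e^{-m}$, and write $\lesssim$ for inequality up to a factor $Cm^C$. We first prove a crude bound for a single form. We then apply it to the predictable variation, which is itself a quadratic form.

**A crude bound.** Assume only that $|M|\le\sigma$ and $\nu(M)\le\nu$. Write

$$Q(M)=\sum_t(\boldsymbol\epsilon_t^\top M_{tt}\boldsymbol\epsilon_t-\operatorname{tr}M_{tt})+2\sum_t\xi_t,\qquad \xi_t=\boldsymbol\epsilon_t^\top Z_t,\quad Z_t=\sum_{t'<t}M_{tt'}\boldsymbol\epsilon_{t'} .$$

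The first sum is a martingale with variance at most $K\sum_t|M_{tt}|^2\le K\nu^2$. We always put it in the remainder. Since $\mathbb E(\xi_t^2\mid\mathscr F_{t-1})=|Z_t|^2$, we also have

$$\mathbb E\,Q(M)^2\le C|M|^2. \tag{3}$$

Let $\rho_t^2=\sum_{t'}|M_{tt'}|^2$. Then $\sum_t\rho_t^2\le\sigma^2$, and $\rho_t\le\nu$ by symmetry of $M$.

Apply Lemma 1 to $Z_t$ with $v=y=\rho_t$. Its predictable variation is deterministic, with norm at most $\rho_t^2$. The remainder therefore has second moment at most

$$2K\rho_t^{-2}\sum_{t'}|M_{tt'}|^4\le2K\sup_{t'}|M_{tt'}|^2.$$

Using (2) with $r=m$ and summing over $t$, we get

$$\mathbb EV'\lesssim\delta,\qquad V':=\sum_t|Z_t|^2\mathbf 1_{|Z_t|>C_1m\rho_t}.$$

Split according to whether $|Z_t|>C_1m\rho_t$, and use $\sum_t\rho_t^4\le\sigma^2\nu^2$. This gives

$$\sum_t\mathbb E[\xi_t^2;|\xi_t|>\sigma/m]\le\mathbb EV'+\frac{Km^2}{\sigma^2}\sum_t(C_1m\rho_t)^4\lesssim\delta. \tag{4}$$

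The predictable variation of $\sum_t\xi_t$ is $V=\sum_t|Z_t|^2\le C_1^2m^2\sigma^2+V'$. Hence $V\le2V'$ whenever $V>2C_1^2m^2\sigma^2$. Lemma 1 with $v=\sqrt2C_1m\sigma$ and $y=\sigma/m$, followed by (2) with $r=m$, gives

$$\mathbb E[Q(M)^2;|Q(M)|>C_2m^{3/2}\sigma]\lesssim\delta. \tag{5}$$

**Triangular truncation.** Let $M_<$ be the strictly lower block-triangular part of $M$, and let $\|\cdot\|_{S_4}$ be the Schatten norm. We need the following case of Macaev's theorem:

$$\|M_<\|_{S_4}^2\le C\|M\|\,|M|. \tag{6}$$

To verify it, put $B=M_<+M_<^\top$ and $A=M_<-M_<^\top$. Then $\operatorname{tr}(A+B)^4=0$ and $\operatorname{tr}A^4=\|A\|_{S_4}^4$. Expanding and using Hölder's inequality gives $2\|A\|_{S_4}^4\le(\|A\|_{S_4}+\|B\|_{S_4})^4$. Thus $\|A\|_{S_4}\le C\|B\|_{S_4}$. Finally, $\|B\|_{S_4}^2\le\|B\|\,|B|\le2\|M\|\,|M|$.

**The sharp bound.** Now let $\xi_t=(\xi^i_t)_i$, with predictable variation matrix $V$. We have

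$$\alpha^\top(\mathbb EV)\alpha=\Big|\sum_i\alpha_iM^i_<\Big|^2\le\sigma^2,\qquad V_{ii'}-\mathbb EV_{ii'}=Q(W^{ii'}),$$

where $W^{ii'}$ is the symmetric part of $(M^i_<)^\top M^{i'}_<$. By (6), $|W^{ii'}|\le C\sigma^2m^{-3}$. By Cauchy–Schwarz, the $(t,t')$ block of $(M^i_<)^\top M^{i'}_<$ has norm at most $\rho_t^i\rho_{t'}^{i'}$. Hence $\nu(W^{ii'})\le\sigma\nu$.

Apply (5) to each $W^{ii'}$, and put $\Delta=\max_{i,i'}|Q(W^{ii'})|$. For some $C_3\ge1$,

$$\mathbb E[\Delta^2;\Delta>C_3\sigma^2/m]\lesssim\sigma^2\delta .$$

Since $\|V\|\le\sigma^2+m\Delta$, the event $\|V\|>(1+C_3)\sigma^2$ forces $\Delta>C_3\sigma^2/m$. On that event, $\operatorname{tr}V\le2m^2\Delta\le2m^3\Delta^2/\sigma^2$. Therefore

$$\mathbb E[\operatorname{tr}V;\|V\|>(1+C_3)\sigma^2]\lesssim\delta .$$

Also $|\xi_t|^2\le m\max_i|\xi^i_t|^2$, so (4) gives $\sum_t\mathbb E[|\xi_t|^2;|\xi_t|>\sigma/\sqrt m]\lesssim\delta$. Lemma 1 with $v^2=(1+C_3)\sigma^2$ and $y=\sigma/\sqrt m$ finishes the proof. $\square$

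In band $k$, we write $\widetilde Y_{at}=2^{-kd_a}Y_{at}$. A tilde on a matrix means that its $(a,b)$ entry is multiplied by $2^{-k(d_a+d_b)}$.

**Lemma 3.** *The series $\widetilde Y_a$ is a linear filter of $u_a$ whose coefficients have $\ell_1$ norm at most $(2e)^{2D}$.*

*Proof.* Put $v=(D+d_a)/(2D)\in[0,1]$. By (1), the filter is

$$\big[2^{-kv}(1-z^{2^k})(1-z)^{-v}\big]^{2D}.$$

The coefficients $\pi_i$ of $(1-z)^{-v}$ are non-negative and non-increasing. By telescoping, the coefficients of $(1-z^{2^k})(1-z)^{-v}$ have $\ell_1$ norm at most

$$2\sum_{i<2^k}\pi_i=2\prod_{1\le i<2^k}(1+v/i)\le2e\,2^{kv}.$$

The $\ell_1$ norm is submultiplicative under convolution. $\square$

Consequently, $\widetilde{\mathbf Y}$ has spectral density bounded uniformly in $k$. It inherits (A) with the same innovations, or (B) with $CK$ in place of $K$.

Call a real $C^1$ function $\psi$ on $[0,2\pi]$ *of level $j$* if $\|\psi\|_\infty\le C2^{j/2}$, $\|\psi'\|_\infty\le C2^{3j/2}$, and its support has measure at most $C2^{-j}$.

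**Lemma 4.** *Let $k\le k_T$, $0\le j\le J_k$ and $a,b\in[l]$. Let $(\psi_i)$ be at most $n$ orthonormal functions of level $j$. Regard $\xi=\big(\int\psi_i(\widetilde H_{k,ab}-\widetilde F_{k,ab})\big)_i$ as a real vector of twice the length. Then $\xi=U+U'$, where*

$$\|\langle\alpha,U\rangle\|_r\le C\sqrt{r/T_k}\quad(|\alpha|=1,\ 2\le r\le10n),\qquad \mathbb E|U'|^2\le L^C2^{-j}/T .$$

*Proof.* Put $m=10n$ and $\sigma=CT_k^{-1/2}$. For any $\psi$,

$$\int\psi\widetilde H_{k,ab}=\int\phi\,\widetilde I_{k,ab}=\frac1{2\pi T'}\sum_{t,t'}\widehat\phi(t-t')\widetilde Y_{at}\widetilde Y_{bt'},$$

where $\phi(\lambda)=2^k(\psi\chi)(2^k\lambda)/|b_k(e^{\mathrm i\lambda})|^2$ and $\widehat\phi(h)=\int\phi(\lambda)e^{\mathrm ih\lambda}d\lambda$. On $[\pi/2,4]$, the function

$$|b_k(e^{\mathrm i2^{-k}x})|=\frac{(2\sin(x/2))^{2D}}{(2^{k+1}\sin(2^{-k-1}x))^{D}}$$

is bounded away from zero and has bounded derivative, uniformly in $k$. Thus $\|\phi\|_1\le C\|\psi\|_1$ and $\|\phi\|_2\le C2^{k/2}\|\psi\|_2$. If $\psi$ is of level $j$, then

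$$\|\phi\|_1\le C2^{-j/2},\quad \|\phi'\|_1\le C2^{k+j/2},\quad \|\phi'\|_2\le C2^{3k/2+j},\quad \sum_h|\widehat\phi(h)|\le C2^{k+j/2}.$$

For the last bound, split the sum at $|h|=2^{k+j}$ and apply Cauchy–Schwarz and Parseval.

Take real and imaginary parts and symmetrize. The coordinates of $\xi-\mathbb E\xi$ become centered quadratic forms in the stacked vector $\widetilde{\mathbf Y}$, with real symmetric matrices $B^i$. The bounds above and orthonormality give

$$\Big|\sum_i\alpha_iB^i\Big|\le\sigma,\qquad \Big\|\sum_i\alpha_iB^i\Big\|_{\max}\le\frac CT,\qquad \|B^i\|_{\rm row}\le\frac{C2^{j/2}}{T_k}\le C\sigma e^{-\sqrt L/2} \tag{7}$$

for $|\alpha|=1$. Here $\|\cdot\|_{\max}$ is the largest absolute entry. The norm $\|\cdot\|_{\rm row}$ is the largest absolute row sum, which dominates the operator norm of a symmetric matrix.

**Bias.** The mean $\mathbb E\widetilde I_k$ is the convolution of the bounded spectral density of $\widetilde{\mathbf Y}$ with the Fejér kernel. That kernel has first absolute moment $\mathcal O(L/T)$. Moving the convolution onto $\phi$ bounds each coordinate of $\mathbb E\xi$ by $C\|\phi'\|_1L/T$. Hence $|\mathbb E\xi|\le C\sqrt mLe^{-\sqrt L/2}\sigma\le\sigma$, and we include $\mathbb E\xi$ in $U$.

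**Case (A).** Write $\widetilde{\mathbf Y}=\mathcal A\boldsymbol\epsilon$. Boundedness of the spectral density gives $\|\mathcal A\|\le C$. After enlarging the constant in $\sigma$, the matrices $M^i=\mathcal A^\top B^i\mathcal A$ satisfy the first two conditions of Lemma 2, because $m\le20L^4$.

For the third condition, define row vectors $h_{a,t}$ by

$$(2\pi T')^{-1/2}\sum_t\widetilde Y_{at}e^{\mathrm it\lambda}=\sum_{t\in\mathbb Z}h_{a,t}(\lambda)\boldsymbol\epsilon_t .$$

Then $\sum_t|h_{a,t}(\lambda)|^2=\mathbb E\widetilde I_{k,aa}(\lambda)\le C$. Up to a phase, $(2\pi T')^{1/2}h_{a,t}$ is a sum of $T'$ consecutive Fourier terms of a bounded transfer function. The $L_1$ bound for the Dirichlet kernel gives $|h_{a,t}|\le CLT^{-1/2}$.

Before real or imaginary parts are taken and symmetrized, the $(t,t')$ block of $M^i$ is $\int\phi\,h_{a,t}^\top\overline{h_{b,t'}}$. Therefore

$$\sup_{t'}|M^i_{tt'}|\le CLT^{-1/2}\int|\phi|\,(|h_{a,t}|+|h_{b,t}|).$$

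Minkowski's inequality gives $\nu(M^i)^2\le CL^2\|\phi\|_1^2/T\le CL^22^{-j}/T$.

Restricting the matrices to a finite time interval increases none of the three norms. By (3), it changes the centered forms by an arbitrarily small amount in $L_2$ if the interval is long enough. We put this change in $U'$. Lemma 2 now gives the result, since $\sigma^2e^{-m}\le T^{-2}\le2^{-j}/T$.

**Case (B).** We take $U'=0$. Let $B=\sum_i\alpha_iB^i$, $\mu=\|B\|_{\max}$ and $\rho=\|B\|_{\rm row}$. Then $\mu\le\rho\le C\sqrt m\,\sigma e^{-\sqrt L/2}$. Let $Q$ be the corresponding centered form.

For $r\ge2$, the formula of Leonov and Shiryaev (1959) expresses $\operatorname{cum}_r(Q)$ as a sum over connected partitions of the $2r$ positions. Each cell contributes a joint cumulant of $\widetilde{\mathbf Y}$. Connected means that the multigraph whose vertices are the cells, and whose edges are the $r$ factors $B$, is connected. There are at most $(2r)!$ partitions, and singleton cells contribute zero.

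If all cells are pairs, the contribution is $\operatorname{tr}(B\Gamma)^r$, where $\Gamma=\operatorname{Cov}\widetilde{\mathbf Y}$. Its modulus is at most $C^r\sigma^2\rho^{r-2}$.

Otherwise there are $v\le r-1$ cells. Choose a spanning tree, and bound the other $r-v+1\ge2$ edges by $\mu$. Sum the indices from the leaves to the root, using (B) at each cell and the row-sum bound at each tree edge. One free index remains. The contribution is at most

$$C^r((2r)!)^{1+\gamma}\,T\mu^{r-v+1}\rho^{v-1}\le C^r((2r)!)^{1+\gamma}\sigma^2\rho^{r-2},$$

since $T\mu^2\le C/T$ by (7).

Every power of $m$ is $o(e^{\sqrt L/2})$. It follows that $|\operatorname{cum}_r(Q)|\le C\sigma^2(\sigma/m)^{r-2}$ for $2\le r\le m$ and large $T$. For even $r\le m$, take $z=\sqrt r/\sigma$ in the moment–cumulant formula:

$$\mathbb EQ^r\le r!\,z^{-r}\exp\Big(\sum_{i=2}^r\frac{|\operatorname{cum}_i(Q)|z^i}{i!}\Big)\le r!\,z^{-r}e^{Cr}\le(C\sigma\sqrt r)^r .$$

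Since $m$ is even, monotonicity of the norms covers all $2\le r\le m$. $\square$

**Lemma 5.** *There is a constant $C_0$ with the following properties.*

*(i) For the noise vector $\xi\in\mathbb C^n$ of a block at level $j$ in band $k$, there is $\eta\ge0$ with $\mathbb E\eta\le L^C2^{-j}/T$ such that*
$$|\xi_A|^2\le C_0T_k^{-1}\operatorname{pen}(|A|)+\eta\qquad\text{for all }A\subset[n].$$

*(ii) There is $\zeta\ge0$ with $\mathbb E\zeta^2\le L^C/T$ such that*
$$\Big|\widetilde S_{k,ab}-\int\widetilde F_{k,ab}\Big|\le C_0\sqrt{L/T_k}+\zeta\qquad\text{for all }k\le k_T,\ a,b\in[l].$$

*Proof.* (i) By Lemma 4, $|\xi_A|^2\le2|U_A|^2+2|U'|^2$. If $|A|=i\ge1$, then $|U_A|\le2\max_\alpha\langle\alpha,U\rangle$, where $\alpha$ ranges over a $1/2$-net of the unit sphere of $\mathbb R^{2i}$ with at most $25^i$ points.

Since $\log(ey)\le4y^{1/4}$ for $y\ge1$, the number of pairs $(A,\alpha)$ is at most $\binom ni25^i\le e^{8\operatorname{pen}(i)}$. Apply the first bound in (2) to each pair with $r=10\operatorname{pen}(i)\le10n$. As $\operatorname{pen}(i)\ge L$,

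$$\mathbb E\max_A\big(2|U_A|^2-C_0T_k^{-1}\operatorname{pen}(|A|)\big)_+\le Cn^2e^{-2L}.$$

Take $\eta$ to be this maximum plus $2|U'|^2$.

(ii) Apply Lemma 4 with $j=0$ and constant $\psi$, and then (2) with $r=L$. Let $\zeta$ be the largest positive excess over the $\mathcal O(L)$ triples $(k,a,b)$. $\square$

## B Full Proofs for Theorem 1

From here on, generic constants may also depend on $s,p,q,R$ and $\kappa$. Since $\mathcal B^s_{p,q}\subset\mathcal B^s_{p,\infty}$, we may take $q=\infty$.

**Smoothness within a band.** For $0<\lambda<2\pi$,

$$(1-e^{\mathrm i\lambda})^{-d}=(2\sin(\lambda/2))^{-d}e^{\mathrm i(\pi-\lambda)d/2}.$$

Therefore

$$\widetilde F_{k,ab}(x)=e^{\mathrm i\pi(d_a-d_b)/2}\,\chi(x)\,x^{-d_a-d_b}\,(\varrho_{ab}g_{ab})(2^{-k}x), \tag{8}$$

where $\varrho_{ab}(\lambda)=(2\sin(\lambda/2)/\lambda)^{-d_a-d_b}e^{-\mathrm i\lambda(d_a-d_b)/2}$ is smooth on $[0,4]$ and equals $1$ at zero. Assumption 1 gives

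$$|\widetilde F_{k,ab}|\le C,\qquad c\le\int\widetilde F_{k,aa}\le C, \tag{9}$$

with constants that do not depend on the Besov ball.

On $[0,2\pi]$, the $N$-th modulus of smoothness of $g_{ab}(2^{-k}\cdot)$ is at most $2^{k/p}R(2^{-k}t)^s\le Rt^s$. Multiplication by a smooth cutoff is bounded on Besov spaces, and the multipliers in (8) have uniformly bounded derivatives. So the functions $\widetilde F_{k,ab}$ lie in a fixed periodic Besov ball.

By the wavelet characterization of Besov spaces (Meyer, 1992), their level-$j$ coefficients satisfy

$$\|\theta_j\|_p\le C2^{-j(s+1/2-1/p)}. \tag{10}$$

In particular, $|\theta_j|\le C2^{-js}$ if $p\ge2$. In all cases, $|\theta_j|\le C2^{-js_0}$ with $s_0=\min(s,1/2)$.

**The random thresholds.** Steps 3 and 4 are equivariant under the tilde normalization. We therefore work with normalized quantities, and write $F^\circ_{k}$ for the normalized $\widehat F_k$.

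Let $\mathcal E=\{\zeta\le1/L\}$. By Lemma 5(ii),

$$\mathbb E[1+\zeta^2;\mathcal E^c]\le(L^2+1)\mathbb E\zeta^2\le L^C/T. \tag{11}$$

Step 4 gives $|F^\circ_{k,ab}|\le C(1+\zeta)$. Thus $\mathcal E^c$ contributes at most $L^C/T$ to the squared error in each band.

On $\mathcal E$, (9) gives $c/2\le\widetilde S_{k,aa}\le2C$. Choose $\kappa$ so large, independently of the Besov ball, that two things hold on $\mathcal E$. First, the disc in Step 4 contains every value of $\widetilde F_{k,ab}$, so that the projection and restriction cannot increase the error. Second,

$$4C_0/T_k\le\tau^2:=\kappa^2\widetilde S_{k,aa}\widetilde S_{k,bb}/T_k\le C/T_k .$$

**An oracle inequality for one block.** Write a block as $y=\theta+\xi$. Let $\widehat A$ be the selected set and $\widehat\theta=y_{\widehat A}$. For any $A$, the definition of $\widehat A$ and the bound $|y_{A^c}|\le|y-\theta_A|$ imply

$$|\widehat\theta-\theta|^2+\tau^2\operatorname{pen}(|\widehat A|)\le|\theta_{A^c}|^2+\tau^2\operatorname{pen}(|A|)+2\operatorname{Re}\langle\xi,\widehat\theta-\theta_A\rangle .$$

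The vector $\widehat\theta-\theta_A$ is supported in $A\cup\widehat A$. So the last term is at most

$$4|\xi_A|^2+4|\xi_{\widehat A}|^2+\tfrac12|\widehat\theta-\theta|^2+\tfrac12|\theta_{A^c}|^2 .$$

By Lemma 5(i), on $\mathcal E$,

$$|\widehat\theta-\theta|^2\le C\min_A\big\{|\theta_{A^c}|^2+T_k^{-1}\operatorname{pen}(|A|)\big\}+16\eta. \tag{12}$$

There are at most $2^j$ blocks at level $j$. Hence all the terms $\eta$ in a band have total expectation at most $L^C/T$.

**Summing over levels.** If $r$ coefficients are kept at level $j$, concavity bounds the sum of their penalties over the $2^j/n$ blocks by $2^{j/4}r^{3/4}$. Define the real number $j_*$ by $2^{j_*}=T_k^{1/(2s+1)}$. We choose the sets in (12) as follows.

Keep the scaling block and all levels $j\le j_*$. This costs at most $C(n+2^{j_*})/T_k$.

At level $j=j_*+i$ with $i>0$, keep nothing if $p\ge2$. This costs at most $C2^{-2sj_*}2^{-2si}$.

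If $p<2$, keep the $r=\lfloor2^{j_*-i/2}\rfloor$ largest coefficients. The penalties total at most $2^{j_*-i/8}$. By (10), the omitted coefficients have squared norm at most

$$\|\theta_j\|_p^2(r+1)^{1-2/p}\le C2^{-2sj_*}\,2^{-i(2s+1-2/p)+i(2/p-1)/2}\le C2^{-2sj_*}2^{-i/2},$$

where we used $s\ge1/p$ and $p\ge1$.

These costs are summable in $i$, and $2^{j_*}/T_k=2^{-2sj_*}=T_k^{-2s/(2s+1)}$. Adding the omitted levels $j>J_k$, we obtain

$$\mathbb E\|F^\circ_{k,ab}-\widetilde F_{k,ab}\|_2^2\le CT_k^{-2s/(2s+1)}+C(e^{\sqrt L}/T_k)^{2s_0}+L^C/T_k .$$

**Summing over bands.** Each frequency lies in at most two bands. In band $k$, $|1-e^{\mathrm i\lambda}|^{d_a}\le C2^{-kd_a}$. With $F^\circ_k=0$ for $k>k_T$, it follows that

$$\begin{aligned}
\mathbb E\,\mathcal L(\widehat f,f)&\le C\sum_{a,b}\sum_{k\ge0}2^{-k}\,\mathbb E\|F^\circ_{k,ab}-\widetilde F_{k,ab}\|_2^2\\
&\le CT^{-2s/(2s+1)}\sum_{k\ge0}2^{-k/(2s+1)}+CLe^{\sqrt L}T^{-2s_0}+\frac{L^C+Ce^{2\sqrt L}}{T}.
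\end{aligned}$$

Since $2s/(2s+1)<2s_0\le1$, the first term dominates. $\square$

## C Full Proofs for Theorem 2

**Extrapolation.** For $t\in[0,1]$, put

$$\Phi_{ab}(t)=e^{\mathrm i\pi(d_a-d_b)/2}\int\chi(x)x^{-d_a-d_b}(\varrho_{ab}g_{ab})(tx)\,dx .$$

By (8), $\Phi_{ab}(2^{-k})=\int\widetilde F_{k,ab}$. Moreover $\Phi_{ab}(0)=c_{ab}(\boldsymbol d)G_{ab}$ and $c\le\Phi_{aa}\le C$.

We use three standard facts about the Hölder–Zygmund space $\mathcal C^\beta=\mathcal B^\beta_{\infty,\infty}$ (DeVore and Lorentz, 1993; Runst and Sickel, 1996).

- The space $\mathcal B^s_{p,\infty}$ embeds in $\mathcal C^\beta$.
- Bounded subsets of $\mathcal C^\beta$ stay bounded under multiplication by, and outer composition with, smooth functions.
- By Whitney's theorem, on an interval of length $h$, a function in $\mathcal C^\beta$ with $\beta<N$ is within $Ch^\beta$ of a polynomial of degree less than $N$.

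The $N$-th differences of $\Phi_{ab}$ are weighted integrals of those of $\varrho_{ab}g_{ab}$. So each $\Psi\in\{\Phi_{ab},\log_2\Phi_{aa}\}$ lies in a fixed ball of $\mathcal C^\beta[0,1]$. Whitney's theorem on $[0,2^{-k}]$ gives

$$\Big|\sum_iw_i\Psi(2^{-k-i})-\Psi(0)\Big|\le C2^{-k\beta}. \tag{13}$$

**A deterministic bound for $\mathcal T$.** Suppose that

$$|\bar y_k-\theta|\le C2^{-k\beta}+C_4\sqrt{L/T_k}+C\zeta\qquad(0\le k\le k_T-N), \tag{14}$$

and that $\kappa\ge3C_4$. Choose an integer $k_*$ with $2^{k_*}\asymp(T/L)^{1/(2\beta+1)}$. For large $T$, $k_*\le k_T-N$.

Soft thresholding changes each increment by at most its threshold. So $\bar y_0$ plus the terms with $k<k_*$ is within $C\sqrt{L/T_{k_*}}$ of $\bar y_{k_*}$. For $k\ge k_*$, the threshold absorbs the middle term of (14), and the $k$-th summand has modulus at most $C(2^{-k\beta}+\zeta)$. Consequently,

$$|\mathcal T(y)-\theta|\le C(\varepsilon_T+L\zeta). \tag{15}$$

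**The memory parameter.** The input sequence for $\widehat d_a$ is

$$y_k=d_a+\tfrac12\big(\log_2\widetilde S_{k+1,aa}-\log_2\widetilde S_{k,aa}\big).$$

On $\mathcal E$, the arguments of the logarithm are bounded away from zero. Lemma 5(ii) and (13) then give (14) with $\theta=d_a$, and with $C_4$ independent of the Besov ball. Off $\mathcal E$, the error is at most $2D$. By (11) and (15),

$$\mathbb E|\widehat{\boldsymbol d}-\boldsymbol d|^2\le C\varepsilon_T^2+L^C/T=\mathcal O(\varepsilon_T^2).$$

**The long-run covariance.** On $\mathcal E$, the same reasoning gives (15) for $y_k=\widetilde S_{k,ab}$ and $\theta=c_{ab}(\boldsymbol d)G_{ab}$. The actual input for $\widehat G_{ab}$ is $y_k+\delta_k$, where

$$\delta_k=(2^{k\Delta}-1)y_k,\qquad \Delta=d_a+d_b-\widehat d_a-\widehat d_b .$$

On $\mathcal E$, we have $\max_k|y_k|+\sum_k|y_{k+1}-y_k|\le C$. This follows from the Hölder continuity of $\Phi_{ab}$ and from $\sum_{k\le k_T}(\sqrt{L/T_k}+\zeta)\le C$.

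Suppose also that $L|\widehat{\boldsymbol d}-\boldsymbol d|\le1$. Then

$$|\delta_{k+1}-\delta_k|\le C|\Delta|\big(1+L|y_{k+1}-y_k|\big).$$

Soft thresholding is $1$-Lipschitz and $\delta_0=0$. Hence

$$|\mathcal T(y+\delta)-\mathcal T(y)|\le C\sum_k|\delta_{k+1}-\delta_k|\le CL|\Delta| .$$

The function $c_{ab}$ is Lipschitz and bounded away from zero on $[-D,D]^l$. Thus, on $\mathcal E$,

$$|\widehat G_{ab}-G_{ab}|\le C\big(\varepsilon_T+L\zeta+L|\widehat{\boldsymbol d}-\boldsymbol d|\big).$$

If $L|\widehat{\boldsymbol d}-\boldsymbol d|>1$, this inequality holds trivially, because the left side never exceeds $2K$. Squaring, taking expectations and using (11) proves the theorem. $\square$

## D Full Proofs for Theorem 3

We perturb only the first coordinate, and keep the others independent of it with a fixed law. A Gaussian source with bounded spectral density satisfies (A), since $K\ge3l^2$.

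Consider two centered stationary Gaussian series with spectral densities $f_0,f_1\ge1$. Their $T\times T$ covariance matrices satisfy $\Sigma_0,\Sigma_1\succeq2\pi\,\mathrm{Id}$. The sum of the two Kullback–Leibler divergences is

$$\tfrac12\operatorname{tr}\big[\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\Sigma_1^{-1}(\Sigma_1-\Sigma_0)\big]\le\frac{|\Sigma_1-\Sigma_0|^2}{8\pi^2}\le T\int_{-\pi}^\pi(f_1-f_0)^2, \tag{16}$$

where the last step is Parseval's identity.

Fix a smooth $\varphi\ge0$ supported in $(0,1)$, symmetric about $1/2$, with $\varphi(1/2)=1$. Let $c_0>0$ be small. We use the lemmas of Assouad and Le Cam as given in Tsybakov (2009, Chapter 2).

**Part (i).** Put $h=T^{-1/(2s+1)}$, $\boldsymbol d=0$ and

$$g_v(\lambda)=1+c_0h^s\sum_{0\le i<\lfloor1/h\rfloor}v_i\varphi(|\lambda|/h-i),\qquad v_i\in\{0,1\}.$$

Then $\omega_N(g_v,t)_p\le Cc_0h^s\min(1,t/h)^N$, so these models lie in $\mathcal P$. Changing one $v_i$ gives a squared $L_2$ distance of order $c_0^2h^{2s+1}$. By (16), the divergence is at most $Cc_0^2$. Assouad's lemma gives a risk of at least $ch^{2s}$.

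**Part (ii).** Put $h=T^{-1/(2\beta+1)}$. Compare $P_0$ with the model having $\boldsymbol d=0$ and $g(\lambda)=1+c_0h^\beta\varphi(\lambda/h+1/2)$. The modulus of smoothness obeys the same bound as in (i), and the divergence is at most $Cc_0^2$. The values of $G$ differ by $c_0h^\beta$. Le Cam's lemma gives the claim.

**Part (iii).** Put $h=(L/T)^{1/(2\beta+1)}$ and $\eta=c_0h^\beta=c_0\varepsilon_T$. Let $P_1$ be the stationary Gaussian model with

$$d_1=\eta,\qquad g_1(\lambda)=\big(h^2+|1-e^{\mathrm i\lambda}|^2\big)^\eta,\qquad f_1(\lambda)=\Big(1+\frac{h^2}{|1-e^{\mathrm i\lambda}|^2}\Big)^\eta .$$

We first check that $P_1\in\mathcal P$. We have $g_1\to1$ uniformly, and $|g_1^{(i)}(\lambda)|\le C\eta(h+|\lambda|)^{-i}$ for $1\le i\le N$ and $|\lambda|\le\pi$. Therefore

$$\omega_N(g_1,t)_p\le C\eta\begin{cases}t^Nh^{1/p-N},&t\le h,\\ t^{1/p}\log(2t/h),&h<t\le1.\end{cases}$$

The first case follows from the bound on $\|g_1^{(N)}\|_p$. In the second, use the $N$-th derivative on $|\lambda|>2Nt$ and the oscillation of $g_1$ on the complement. Since $\beta>0$ and $s<N$, the Besov seminorm is at most $C\eta h^{-\beta}=Cc_0$ for every $q$. So $P_1\in\mathcal P$ for small $c_0$.

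For $\eta\le1/8$, convexity gives $0\le f_1-1\le8\eta\{(1+Ch^2/\lambda^2)^{1/8}-1\}$. By (16),

$$\mathrm{KL}(P_1,P_0)\le CT\eta^2h=Cc_0^2L .$$

The two values of $\boldsymbol d$ are at distance $\eta$. The two values of $G$ are at distance $1-h^{2\eta}\asymp L\eta$. For either parameter, call this distance $\Delta$. Let $A$ be the event that the estimator is farther than $\Delta/2$ from the parameter value under $P_0$.

The premise and Markov's inequality give $P_0(A)\le T^{-\delta}$ for large $T$. The data-processing inequality gives

$$P_1(A)\,\delta L\le\mathrm{KL}(P_1,P_0)+\log2 .$$

For small $c_0$, we get $P_1(A)\le1/2$. The squared risk at $P_1$ is then at least $\Delta^2/8$.

**Part (iv).** In the first model, let all coordinates of $\mathbf X_t/\sqrt{2\pi}$ be independent random signs. In the second, multiply each value of the first coordinate by $T^{1/r}$, independently with probability $1/(2T)$.

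Both spectra are constant, and their $(1,1)$ entries differ by $(T^{2/r}-1)/(2T)$. In both models, the standardized innovations satisfy $\mathbb E|\boldsymbol\epsilon_t|^r\le\frac32l^{r/2}\le K$. The laws of the two samples are within total variation distance $1/2$. Le Cam's lemma gives a risk of at least $cT^{4/r-2}$. $\square$

## References

- Achard, S. and Gannaz, I. (2016). Multivariate wavelet Whittle estimation in long-range dependence. *J. Time Ser. Anal.* 37.
- Andrews, D. W. K. and Sun, Y. (2004). Adaptive local polynomial Whittle estimation of long-range dependence. *Econometrica* 72.
- Bigot, J., Biscay Lirio, R., Loubes, J.-M. and Muñiz Alvarez, L. (2009). Adaptive estimation of spectral densities via wavelet thresholding and information projection. arXiv:0912.2026.
- Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.
- Cai, T. T. (1999). Adaptive wavelet estimation: a block thresholding and oracle inequality approach. *Ann. Statist.* 27.
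- Comte, F. (2001). Adaptive estimation of the spectrum of a stationary Gaussian sequence. *Bernoulli* 7.
- DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.
- Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.
- Fryzlewicz, P., Nason, G. P. and von Sachs, R. (2008). A wavelet-Fisz approach to spectrum estimation. *J. Time Ser. Anal.* 29.
- Giraitis, L., Robinson, P. M. and Samarov, A. (2000). Adaptive semiparametric estimation of the memory parameter. *J. Multivariate Anal.* 72.
- Gohberg, I. C. and Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space*. AMS.
- Guggenberger, P. and Sun, Y. (2006). Bias-reduced log-periodogram and Whittle estimation of the long-memory parameter without variance inflation. *Econometric Theory* 22.
- Iouditsky, A., Moulines, E. and Soulier, P. (2001). Adaptive estimation of the fractional differencing coefficient. *Bernoulli* 7.
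- Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* 4.
- Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
- Neumann, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* 17.
- Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. de Gruyter.
- Soulier, P. (2001). Adaptive estimation of the spectral density of a weakly or strongly dependent Gaussian process. *Math. Methods Statist.* 10.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* 40.
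- Zhang, S.-Q. and Zhou, Z.-H. (2021). ARISE: ApeRIodic SEmi-parametric process for efficient markets without periodogram and Gaussianity assumptions. arXiv:2111.06222.
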